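\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Regret for Incentivized Information Acquisition:\\ The Price of Unseen Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal repeatedly offers a proper scoring rule to an agent, who takes one of $K$ costly actions, receives one of $C$ observations, and reports a belief. Given an oracle that induces each action with margin $\varepsilon$, Chen, Wu, Wu and Yang (2023) proved a regret bound of $\tilde O(\varepsilon^{-2}K^2C\,T^{2/3})$, independent of the number of states, and left the optimal rate open. We show that the minimax regret is
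\[
\tilde\Theta\big(\min\{T,\sqrt{KCT/\varepsilon}\}\big).
\]
The upper and lower bounds agree in all four parameters at every horizon. They agree up to a constant factor when $C\ge\ln K$ and $T\ge\varepsilon KC\ln^6T$. The same leading term is attainable when the agent's action is hidden. The factor $\varepsilon^{-1/2}$ is caused by beliefs that the principal has never seen, and it disappears when the possible beliefs are known. Our algorithm reads incentive constraints from the agent's choices, using perturbations of a scoring rule that do not affect beliefs far from those already seen.
\end{abstract}

\section{Introduction}\label{sec:intro}

Decision makers often pay someone else to find things out. Consider a grid operator who buys wind forecasts from a meteorologist. The meteorologist can run a cheap model, run an expensive one, or take new measurements, and he picks the method whose expected fee most exceeds its cost. The operator wants a fee schedule that buys the right method cheaply. She does not know what the methods cost or how informative they are. She does not even know which forecasts a method can produce, since some of them occur only rarely.

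\citet{chen2023} formalize this situation as a repeated Stackelberg game. The principal announces a proper scoring rule. The agent best responds with one of $K$ actions, receives one of $C$ observations, and reports his posterior on the state. An oracle supplies, for each action, a rule that induces it with margin $\varepsilon$. Their algorithm OSRL-UCB observes the actions and has regret $\tilde O(\varepsilon^{-2}K^2C\,T^{2/3})$ for any number of states. They leave open both the lower bound and the case of unobserved actions. This paper answers the following question.
\begin{center}
\emph{What is the smallest regret that the principal can guarantee,\\ and does she need to observe the agent's action to attain it?}
\end{center}

There are three obstacles. First, sampling is a slow way to learn an incentive constraint. With $n$ samples of a bad action its constraint is known to accuracy about $n^{-1/2}$, and balancing $n$ against $Tn^{-1/2}$ gives $T^{2/3}$. Second, although the agent's choices are free of noise, they depend on beliefs that have not yet been reported. These beliefs lie in a simplex of arbitrarily large dimension, so a search over all unknown parameters is too expensive. Third, there are about $K^2$ constraints, and up to $KC$ beliefs may enter them. Learning the constraints one by one costs more than the optimal regret when the horizon is short.

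Our algorithm, Probe-UCB, learns the constraints from choices, and uses samples to find out which beliefs exist. After $n$ samples of an action, the beliefs still unseen have mass about $C/n$, which decays much faster than $n^{-1/2}$. We then construct proper scoring rules that differ from one another only in tiny neighborhoods of the seen beliefs. The agent's reactions to these probes give almost exact linear measurements of a constraint. Sparse recovery finds one constraint in $\tilde O(C)$ rounds, and a determinant argument shows that $\tilde O(K)$ measured constraints determine all the others that are ever needed. The resulting regret is
\[
O\Big(\sqrt{K(C+\log K)T/\varepsilon}+KC\log^3T\Big)
\]
(Theorem~\ref{thm:upper}). We prove that every algorithm suffers $\Omega(\min\{T,\sqrt{KCT/\varepsilon}\})$ on some instance (Theorem~\ref{thm:lower}). With hidden actions only the additive term in the upper bound changes (Theorem~\ref{thm:hidden}). Our upper bounds do not depend on the number of states, the smallest probability of a belief, or the distance between beliefs.

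\subsection{Related Work}

\paragraph{Optimal Scoring Rules.}
The description of proper rules by convex functions is classical \citep{savage1971,gneiting2007}, and \citet{li2022} optimize over such rules when the information structure is known. The work closest to ours is \citet{chen2023}. From it we take the model, the oracle, the view of actions as bandit arms, and the use of mixing and binary search along the segment to an oracle rule. In the same model, \citet{wang2025} identify a $\zeta$-optimal rule in $\tilde O(\varepsilon^{-2}MK\zeta^{-2})$ rounds, where $M\le KC$ is the number of beliefs. Committing to their output again gives a $T^{2/3}$ regret bound. \citet{cacciamani2023} obtain $\tilde O(T^{2/3})$ regret with several agents. We know of no earlier publication with a regret exponent below $2/3$ for the model of \citet{chen2023}, or with a lower bound under their oracle.

\paragraph{The Principal-Agent Problem.}
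In online contract design the outcomes form a known finite set. With an unrestricted number of hidden actions and $m\ge2$ outcomes, the minimax regret is $\tilde\Theta(T^{m/(m+1)})$ for fixed $m$ \citep{ai2026}, which sharpens \citet{zhu2023}. \citet{bacchiocchi2024} treat agents with few actions. \citet{wu2024} separate the choice of an action from the search for a contract that induces it, as we do. For outcome-based payments they obtain $\tilde O(\sqrt T)$ regret when costs are known and $\tilde O(T^{2/3})$ when they are not. Here the costs are unknown, and so are the beliefs, which play the role of outcomes.

\paragraph{Online Learning in Strategic Environments.}
Learning best-response regions from queries goes back to \citet{letchford2009}; see also \citet{haghtalab2022}. Computing a supporting hyperplane by finite differences at a random point is an idea of \citet{lee2018}, and our second-difference argument follows \citet{apeldoorn2020}. We also use stable sparse recovery \citep{candes2006,baraniuk2008}, the determinant potential of linear bandits \citep{abbasi2011}, a confidence bonus in the style of \citet{audibert2009}, and the notion of missing mass \citep{good1953}. Our contributions are the probes that make these tools independent of the state space, the inference of unmeasured constraints, and the lower bound.

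\section{The Information Acquisition Model}\label{sec:model}

This section recalls the model of \citet{chen2023} and fixes notation.

\subsection{Basics of Information Acquisition}
There are a finite state space $\Omega$, $K\ge2$ actions, and $C$ observations. Action $k$ has a cost $c_k\ge0$ and a joint law of state and observation. The law of the state may depend on the action. Round $t$ runs as follows.
\begin{enumerate}\itemsep0pt
\item The principal announces a scoring rule $S_t:\Delta(\Omega)\times\Omega\to[0,B_S]$.
\item The agent takes an action $k_t$, which the principal sees, and pays its cost.
\item A state $\omega_t$ and an observation are drawn. The agent sees only the observation, forms his posterior $\sigma_t\in\Delta(\Omega)$, and sends a report.
\item The principal takes a decision. Then $\omega_t$ becomes public, she collects a utility in $[-B_u,B_u]$ that depends on her decision and on $\omega_t$, and she pays according to $S_t$.
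\end{enumerate}
Let $q_k$ be the law of the posterior under action $k$. It has at most $C$ atoms. We write $\ip{q}{f}=\EE_{\sigma\sim q}f(\sigma)$, and $u(\sigma)$ is the expected utility of the principal's best decision at belief $\sigma$. Total variation distance is denoted by $d(\cdot,\cdot)$, and $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm.

Except in the statements of \S\ref{sec:results}, we measure money in units of $B_S$. Thus $B_S=1$, and the principal's profit lies in an interval of length $B=1+2B_u$.

\subsection{Proper Scoring Rules}
A rule is \emph{proper} if reporting $\sigma$ maximizes the expected payment at every belief $\sigma$. Following \citet{chen2023}, who show that this loses no profit, we use only the set $\cS$ of proper rules with values in $[0,1]$, and the agent reports truthfully under them. We identify a rule with its value function $S(\sigma)=\EE_{\omega\sim\sigma}S(\sigma,\omega)$. The set $\cS$ is convex, and we use two more standard properties.
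\begin{itemize}\itemsep0pt
\item[(R1)] For a finite nonempty $X\subset[0,1]^\Omega$, the function $\sigma\mapsto\max_{x\in X}\ip{\sigma}{x}$ belongs to $\cS$. The rule pays according to a vector $x\in X$ that is best for the reported belief.
\item[(R2)] Every $S\in\cS$ satisfies $|S(\sigma)-S(\sigma')|\le d(\sigma,\sigma')$, since it is a maximum of linear forms with coefficients in $[0,1]$.
\end{itemize}
The agent chooses an action that maximizes $g(k,S)=\ip{q_k}{S}-c_k$, and may break ties arbitrarily. Let $\cV_k$ be the set of $S\in\cS$ for which $k$ is a maximizer. The optimal profit is
\[
h^*=\max_{k\in[K]}\ \sup_{S\in\cV_k}\ip{q_k}{u-S}.
\]

\subsection{The Online Problem}
The principal knows $\Omega$, $K$, $C$, the horizon $T\ge2$, and her own utility. She knows neither the costs nor the laws $q_k$, including their supports. Her regret is
\[
\Reg(T)=\EE\sum_{t=1}^T\big(h^*-\ip{q_{k_t}}{u-S_t}\big),
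\]
which equals $Th^*$ minus her expected total profit. Every summand lies in $[0,B]$.

\section{The Probe-UCB Algorithm}\label{sec:algorithm}

We outline the algorithm in \S\ref{sec:overview}, state the oracle in \S\ref{sec:oracle}, and specify each step in \S\ref{sec:details}.

\subsection{Algorithm Overview}\label{sec:overview}
Algorithm~\ref{alg:main} first induces each action $n$ times and collects the reported beliefs in a \emph{catalog}. It then runs an upper confidence bound strategy over the actions, in epochs of doubling length. The main work is done by the subroutine $\textsc{Implement}(k,\hat q)$. This subroutine interacts with the agent and returns a rule that strictly induces $k$ and is nearly the cheapest such rule under $\hat q$. The confidence bonus after $x$ samples is $B\,b(x)$, where
\[
b(x)=\sqrt{\frac{C+|\ln(x/x_0)|}{x}},\qquad x_0=T/K.
\]

\begin{algorithm}[ht]
\caption{Probe-UCB (halts as soon as $T$ rounds have been played)}\label{alg:main}
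\begin{algorithmic}[1]
\STATE \textbf{Input:} oracle rules $\tilde S_1,\dots,\tilde S_K$, integers $n$ and $\Lambda$.
\STATE \emph{Discovery:} play each $\tilde S_k$ for $n$ rounds; build the catalog and the probes.
\STATE For each $k$, set $n_k\leftarrow n$, let $\hat q_k$ be the empirical law of its $n$ reports, and set $S^k\leftarrow\textsc{Implement}(k,\hat q_k)$.
\LOOP
\STATE Choose $k$ maximizing $U_k=\ip{\hat q_k}{u-S^k}+B\,b(n_k)$.
\STATE \emph{Epoch:} play $S^k$ for $n_k$ rounds, add these reports to $\hat q_k$, and double $n_k$.
\STATE Set $S^k\leftarrow\textsc{Implement}(k,\hat q_k)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{The Oracle}\label{sec:oracle}
We use the assumption of \citet{chen2023}, who show that regret can be linear without it.

\begin{assumption}[Action-informed oracle]\label{asp:oracle}
The principal is given $\tilde S_1,\dots,\tilde S_K\in\cS$ with $g(k,\tilde S_k)-g(i,\tilde S_k)>\varepsilon>0$ for all $i\ne k$.
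\end{assumption}

The agent's choices do not change if all his payoffs are rescaled, so we measure incentives relative to the oracle. For $i\neq k$ put
\[
G_{ki}(S)=g(k,S)-g(i,S),\qquad \lambda_{ki}=G_{ki}(\tilde S_k),\qquad F_{ki}=G_{ki}/\lambda_{ki}.
\]
Also put $F_{kk}\equiv0$ and $F_k=\min_{i\in[K]}F_{ki}$. The affine function $G_{ki}$ varies by at most $2$ over $\cS$. It exceeds $\varepsilon$ at $\tilde S_k$ and is below $-\varepsilon$ at $\tilde S_i$. Hence $\varepsilon<1$, $|G_{ki}|\le2$, and
\begin{equation}\label{eq:range}
\varepsilon<\lambda_{ki}\le2,\qquad |F_{ki}(S)|\le2/\varepsilon,\qquad |F_{ki}(S)-F_{ki}(S')|\le2/\varepsilon .
\end{equation}

\subsection{Probe-UCB in Detail}\label{sec:details}
Let $\sigma^1,\dots,\sigma^m$ be the catalog. All precisions are powers of the integer $\Lambda$, which is assumed to satisfy
\begin{equation}\label{eq:Lambda}
\Lambda\ge\max\{\Lambda_0,\ T,\ KC,\ m,\ 1/\varepsilon\},
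\end{equation}
where $\Lambda_0$ is a sufficiently large absolute constant. The exponents below affect only constant factors in the regret and have not been optimized.

\paragraph{Building Features from the Catalog.}
Let $\eta=\Lambda^{-4}$ and $d_a(\sigma)=d(\sigma,\sigma^a)$. Join $a,a'\in[m]$ by an edge if $d(\sigma^a,\sigma^{a'})\le2\eta$, and let $Q_1,\dots,Q_J$ be the connected components. Pick one catalog belief $\bar\sigma_j$ from each component, and define
\[
\phi_j(\sigma)=\max_{a\in Q_j}\big(1-d_a(\sigma)/\eta\big)_+,\qquad
\psi(S)=\big(1,S(\bar\sigma_1),\dots,S(\bar\sigma_J)\big).
\]
Action $k$ and the pair $(k,i)$ are described by the unknown vectors
\[
\theta_k=\big(-c_k,\ip{q_k}{\phi_1},\dots,\ip{q_k}{\phi_J}\big),\qquad w_{ki}=(\theta_k-\theta_i)/\lambda_{ki},
\]
whose coordinates are numbered $0,\dots,J$.

\paragraph{Constructing the Probes.}
The bump $\phi_j$ is not convex, but the kinks of the functions $d_a$ can absorb it. For $z\in[0,1]^J$ let
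\[
P_z=\frac12+\frac1{4m}\sum_{a=1}^m d_a+\nu\sum_{j=1}^Jz_j\phi_j,\qquad \nu=\frac{\eta}{4m}.
\]
Lemma~\ref{lem:features} shows that $P_z\in\cS$. Let $p=\lceil c_0C\ln\Lambda\rceil$, with $c_0$ from Fact~\ref{fact:cs}, and let $r=p+2$. Draw once a uniformly random matrix $Z\in\{\pm1\}^{p\times J}$ with rows $Z_a$. The \emph{probes} are the rules
\[
Y_a=P_{(\mathbf 1+Z_a)/2}\quad(a\le p),\qquad Y_{p+1}=P_{\mathbf 1/2},\qquad Y_r=0.
\]

\paragraph{Locating a Boundary.}
The procedure $\textsc{Bisect}(k,Y)$ plays rules of the form $(1-s)\tilde S_k+sY$. Each such play is called a \emph{query}. It first tries $s=1$, and returns $(s,i,\hat F)=(1,k,0)$ if the response is $k$. Otherwise it bisects $[0,1]$, keeping an interval $[s^-,s^+]$ with response $k$ at $s^-$ and a response $i\ne k$ at $s^+$. When $s^+-s^-\le\Lambda^{-55}$, it returns $(s,i,\hat F)=(s^-,i,1-1/s^-)$. The value $\hat F$, also written $\hat F(Y)$, estimates $F_k(Y)$.

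\paragraph{Measuring a Boundary.}
Given $k$ and a candidate $S\in\cS$, write
\[
S_y=S+\sum_{a=1}^ry_a(Y_a-S).
\]
This rule lies in $\cS$ whenever $y\ge0$ and $\sum_ay_a\le1$. Let $\rho=\Lambda^{-38}$ and $N=\Lambda^{20}$. Draw $y$ uniformly from $\{\rho,2\rho,\dots,N\rho\}^r$ and run $\textsc{Bisect}(k,S_y)$. If it returns $i\ne k$, a \emph{measurement} of $(k,i)$ runs $\textsc{Bisect}$ a further $r$ times to compute
\begin{equation}\label{eq:measure}
\hat F_a=\hat F(S_y)+\frac{\hat F(S_{y+\rho e_a})-\hat F(S_y)}{\rho}\quad(a\le r),\qquad
\beta_a=\frac2\nu\big(\hat F_a-\hat F_{p+1}\big)\quad(a\le p),
\end{equation}
where $e_a$ is the $a$th unit vector. Its output is $\hat w=(\hat F_r,\hat x)$, where $\hat x$ minimizes $\|x\|_1$ subject to $\|Zx-\beta\|\le20\sqrt p\,\Lambda^{-8}$. If this program is infeasible, set $\hat x=0$.

\paragraph{Inferring Unmeasured Boundaries.}
Differences of the $\theta_k$ add along paths, but a measurement gives a difference only up to scale. We therefore keep a forest on $[K]$, initially empty, and a matrix $A$, initially $I_{K-1}$, that records relations among the scales of its edges. Both persist across calls. Edges are numbered in order of insertion. Edge $e$ is an ordered pair $(k_e,i_e)$ with a stored vector $\hat w_e$.

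For distinct $k,i$ in the same tree, define $W_{ki}\in\RR^{(J+1)\times(K-1)}$ as follows. Column $e$ is $\hat w_e$ if the path from $k$ to $i$ crosses $e$ from $k_e$ to $i_e$, and is $-\hat w_e$ if the path crosses $e$ the other way. All other columns are zero. Let $\gamma=\Lambda^{-5}$. The pair $(k,i)$ is \emph{resolved} if $k$ and $i$ are in the same tree and some unit vector $v$ satisfies
\begin{equation}\label{eq:resolved}
\big\|(I-vv^\top)W_{ki}A^{-1/2}\big\|\le\gamma .
\end{equation}
It suffices to test a top left singular vector of $W_{ki}A^{-1/2}$. Call this vector $v_{ki}$, with its sign chosen so that $\ip{v_{ki}}{\psi(\tilde S_k)}\ge0$.

A measurement $\hat w$ of $(k,i)$ is \emph{recorded} in one of two ways. If $k$ and $i$ are in different trees, insert the edge $(k,i)$ and store $\hat w$. Otherwise let $\Pi$ be the orthogonal projection onto $\hat w^\perp$, and update
\begin{equation}\label{eq:update}
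A\leftarrow A+\gamma^{-2}W_{ki}^\top\Pi W_{ki}.
\end{equation}

\paragraph{Implementing an Action.}
Algorithm~\ref{alg:implement} imposes only the resolved constraints. It measures a pair when that pair blocks the solution of
\begin{equation}\label{eq:LP}
\min_{S\in\cS}\ \ip{\hat q}{S}\qquad\text{s.t.}\quad\ip{v_{ki}}{\psi(S)}\ge0\ \text{ for all $i$ such that $(k,i)$ is resolved}.
\end{equation}
The rule $\tilde S_k$ is feasible. By (R1), \eqref{eq:LP} is a finite linear program: use one vector $x_\sigma\in[0,1]^\Omega$ for each belief $\sigma$ that appears in it, with the constraints $\ip{\sigma}{x_\sigma}\ge\ip{\sigma}{x_{\sigma'}}$. Thus Probe-UCB needs only convex programs and singular value decompositions of polynomial size.

\begin{algorithm}[ht]
\caption{$\textsc{Implement}(k,\hat q)$}\label{alg:implement}
\begin{algorithmic}[1]
\LOOP
\STATE Let $S$ solve \eqref{eq:LP}. Draw a fresh $y$ and set $(s,i,\hat F)\leftarrow\textsc{Bisect}(k,S_y)$.
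\IF{$i=k$ or $(k,i)$ is resolved}
\STATE Return $S^{\rm out}=\Lambda^{-1}\tilde S_k+(1-\Lambda^{-1})\big((1-s)\tilde S_k+sS_y\big)$.
\ENDIF
\STATE Measure $(k,i)$ by \eqref{eq:measure} and record the result.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:results}

Throughout, $O(\cdot)$ hides only absolute constants, and a tilde also hides logarithmic factors.

\begin{theorem}[Regret of Probe-UCB]\label{thm:upper}
Under Assumption~\ref{asp:oracle}, Probe-UCB with $\Lambda=\max\{T,\Lambda_0\}$ and $n=\lceil\sqrt{B_S(C+\ln K)T/(K\varepsilon)}\,\rceil$ satisfies
\[
\Reg(T)=O\bigg((B_S+B_u)\Big(\sqrt{\frac{B_S}{\varepsilon}\,K(C+\log K)\,T}+KC\log^3T\Big)\bigg).
\]
With $n=\lceil\sqrt{(C+\ln K)T/K}\,\rceil$ the algorithm does not use $\varepsilon$, and the same bound holds with $B_S/\varepsilon$ replaced by $(B_S/\varepsilon)^2$.
\end{theorem}
\begin{proof} See \S\ref{app:upper}. \end{proof}

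The bound of \citet{chen2023} is $\tilde O\big((B_S+B_u)(B_S/\varepsilon)^2K^2C\,T^{2/3}\big)$. Both tunings lower the exponents of all of $T$, $K$, $C$ and $1/\varepsilon$. The next result shows that the first tuning is optimal.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $K\ge2$, $C\ge3$, $0<\varepsilon\le1/16$, $T\ge2$ and $B_S=B_u=1$. There are a state space of size $O(KCT\log(KC))$, a utility function, and rules $\tilde S_1,\dots,\tilde S_K$ with the following property. For every randomized policy, some instance with these data satisfies Assumption~\ref{asp:oracle} and
\[
\Reg(T)\ge\frac1{480}\min\Big\{T,\ \sqrt{KCT/\varepsilon}\Big\}.
\]
This holds even if the principal knows the costs.
\end{theorem}
\begin{proof} See \S\ref{app:lower}. \end{proof}

In the hard instances, each unprofitable action has rare beliefs of total mass $\delta$. A principal who knows them can make that action less attractive, and so save about $\delta/\varepsilon$ per round. These beliefs carry too much entropy to be guessed from the agent's choices. She must wait for them to be reported, which takes about $KC/\delta$ unprofitable rounds. The two losses are equal when $\delta\approx\sqrt{\varepsilon KC/T}$. Combining the two theorems with $\Reg(T)\le BT$ gives the minimax rate.

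\begin{corollary}[Minimax regret]\label{cor:minimax}
For the parameters of Theorem~\ref{thm:lower}, the minimax regret over all instances on finite state spaces that satisfy Assumption~\ref{asp:oracle} is $\tilde\Theta(\min\{T,\sqrt{KCT/\varepsilon}\})$. If $C\ge\ln K$ and $T\ge\varepsilon KC\ln^6T$, it is $\Theta(\min\{T,\sqrt{KCT/\varepsilon}\})$.
\end{corollary}

Probe-UCB looks at the agent's action in only $\tilde O(KC)$ rounds. It can therefore afford to infer these actions from the reports.

\begin{theorem}[Hidden actions]\label{thm:hidden}
Suppose that Assumption~\ref{asp:oracle} holds with known $\varepsilon$, that the agent's action is a fixed function of the announced rule, and that the principal never sees it. A variant of Probe-UCB satisfies
\[
\Reg(T)=O\bigg((B_S+B_u)\Big(\sqrt{\frac{B_S}{\varepsilon}\,K(C+\log K)\,T}+\frac{B_S^2}{\varepsilon^2}KC\log^4T\Big)\bigg).
\]
\end{theorem}
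\begin{proof} See \S\ref{app:hidden}. \end{proof}

Theorem~\ref{thm:lower} also applies with this weaker feedback, so hiding the action does not change the minimax rate at long horizons. Our last result confirms that the factor $\varepsilon^{-1/2}$ comes from unseen beliefs.

\begin{corollary}[Known beliefs]\label{cor:known}
Suppose that Assumption~\ref{asp:oracle} holds, actions are observed, and the principal knows $\varepsilon$ and a set of $M$ beliefs that contains the support of every $q_k$. With this set as its catalog and $n=1$, Probe-UCB attains
\[
\Reg(T)=O\Big((B_S+B_u)\big(\sqrt{KCT}+KC\log^3(TMB_S/\varepsilon)\big)\Big).
\]
\end{corollary}
\begin{proof} See \S\ref{app:upper}. \end{proof}

\section{Conclusion}
The minimax regret of incentivized information acquisition with an action-informed oracle is $\tilde\Theta(\min\{T,\sqrt{KCT/\varepsilon}\})$, and the leading term is the same when actions are hidden. Our lower bound concerns guarantees that are uniform in the state space. Its instances have a number of states that grows with $T$, and their state law depends on the action. We have not determined the optimal dependence on $K$, $C$ and $\varepsilon$ for a fixed state space or a common prior, nor the optimal additive term with hidden actions. The probes also rely on exact best responses, and it would be useful to know what is achievable against an agent who optimizes only approximately.

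\appendix

\section{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:known}}\label{app:upper}

Define the \emph{missing mass}
\[
\delta=\max_{k\in[K]}\ q_k\big(\Delta(\Omega)\setminus\{\sigma^1,\dots,\sigma^m\}\big).
\]
We first state the guarantee of Algorithm~\ref{alg:implement} and derive the regret bounds from it. The guarantee is proved in \S\ref{app:features}--\S\ref{app:implement}.

\begin{lemma}[Implementation]\label{lem:implement}
Assume \eqref{eq:Lambda}. Action $k$ is the unique best response to every output $S^{\rm out}$ of $\textsc{Implement}(k,\hat q)$. Moreover, there is an event $\cE$ of probability at least $1-2/\Lambda$ on which the following hold.
\begin{itemize}\itemsep0pt
\item[(i)] Every output satisfies $\ip{\hat q}{S^{\rm out}}\le\inf_{S'\in\cV_k}\ip{\hat q}{S'}+\alpha$, where $\alpha=4\delta/\varepsilon+4/\Lambda$.
\item[(ii)] The whole run makes $O(KC\log^3\Lambda)$ queries.
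\end{itemize}
\end{lemma}

For use in \S\ref{app:hidden}, we let each query occupy $\ell\ge1$ rounds. Algorithm~\ref{alg:main} itself has $\ell=1$.

\begin{proposition}\label{prop:master}
Under \eqref{eq:Lambda},
\[
\Reg(T)\le BKn+\frac{4T\,\EE\delta}{\varepsilon}+O\big(B\sqrt{KCT}+B\ell KC\log^3\Lambda\big).
\]
\end{proposition}
\begin{proof}
Discovery costs at most $BKn$. The complement of $\cE$ contributes at most $2BT/\Lambda\le2B$. On $\cE$ the queries cost $O(B\ell KC\log^3\Lambda)$. It remains to bound the regret of the epochs on $\cE$.

In discovery and in epochs the agent always takes the intended action. We may therefore draw in advance, for each $k$, an i.i.d.\ sequence from $q_k$ that supplies the reports in those rounds. Let $\hat q_{k,x}$ be the empirical law of its first $x$ terms, and put $X_{k,x}=\big(d(\hat q_{k,x},q_k)-b(x)\big)_+$. Below, $x$ ranges over $\{n,2n,4n,\dots\}$. Hoeffding's inequality and a union bound over subsets of the support give, for $t>0$,
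\[
\PP(X_{k,x}>t)\le2^Ce^{-2x(b(x)+t)^2}\le\min\{x/x_0,x_0/x\}\,e^{-2xt^2}.
\]
Hence $\EE X_{k,x}\le x^{-1/2}\min\{x/x_0,x_0/x\}$. Summing geometric series on both sides of $x_0$ yields
\begin{equation}\label{eq:Xsum}
\sum_x\EE X_{k,x}=O(x_0^{-1/2}),\qquad\sum_xx\,\EE X_{k,x}=O(x_0^{1/2}).
\end{equation}

Let $k^*$ attain $h^*$, and put $X^*=\sum_xX_{k^*,x}$. For every $S\in\cS$ we have $|\ip{\hat q_{k,x}-q_k}{u-S}|\le B(b(x)+X_{k,x})$. By Lemma~\ref{lem:implement}(i), every $S'\in\cV_{k^*}$ satisfies
\[
U_{k^*}\ge\ip{\hat q_{k^*}}{u-S'}-\alpha+B\,b(n_{k^*})\ge\ip{q_{k^*}}{u-S'}-\alpha-BX^*.
\]
So $U_{k^*}\ge h^*-\alpha-BX^*$ whenever an action is chosen. If $k$ is chosen with $n_k=x$, then $U_{k^*}\le U_k\le\ip{q_k}{u-S^k}+2B\,b(x)+BX_{k,x}$. The regret of all epochs is therefore at most
\[
T\alpha+BTX^*+B\sum_{k,x}xX_{k,x}+2B\sum_{\text{epochs}}x\,b(x),
\]
where $x$ in the last sum is the scheduled length of the epoch. The first term has expectation at most $4T\,\EE\delta/\varepsilon+4$. By \eqref{eq:Xsum}, the next two have expectation $O(B\sqrt{KT})$.

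For the last term, use $x\,b(x)\le\sqrt{Cx}+\sqrt{x|\ln(x/x_0)|}$. Let $\bar x_k$ be the scheduled length of the last epoch of action $k$, or $0$ if there is none. The action was played at least $\bar x_k$ times before that epoch, so $\sum_k\bar x_k\le T$, and all scheduled lengths sum to at most $2T$. The terms $\sqrt{Cx}$ sum to $O(\sum_k\sqrt{C\bar x_k})=O(\sqrt{KCT})$. The term $\sqrt{x|\ln(x/x_0)|}$ is at most $(xx_0)^{1/4}$ if $x\le x_0$, and at most $x/\sqrt{x_0}$ otherwise. These terms sum to $O(K\sqrt{x_0}+T/\sqrt{x_0})=O(\sqrt{KT})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $KC>T$ or $1/\varepsilon>T$, both claims follow from $\Reg(T)\le BT$. Otherwise \eqref{eq:Lambda} holds, because $m\le KC$. A fixed set of $q_k$-mass greater than $t$ is missed by $n$ samples with probability at most $e^{-nt}$. A union bound over actions and subsets of their supports gives $\PP(\delta>t)\le\min\{1,K2^Ce^{-nt}\}$. Integrating,
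\[
\EE\delta\le\frac{\ln(K2^C)+1}{n}\le\frac{2(C+\ln K)}{n}.
\]
Substitute this bound and either value of $n$ into Proposition~\ref{prop:master}, and use $\varepsilon<1\le B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
Again we may assume $KC\le T$. Apply Proposition~\ref{prop:master} with $\delta=0$, $n=1$ and $\Lambda=\lceil\max\{\Lambda_0,T,M,1/\varepsilon\}\rceil$.
\end{proof}

In the rest of this appendix we assume \eqref{eq:Lambda}. For large $\Lambda_0$ it gives $r\le\Lambda^2$, $\nu\ge\Lambda^{-6}$ and $\|\psi(S)\|\le\Lambda$. We put $\xi=\Lambda^{-14}$ and $\tau=\xi\rho=\Lambda^{-52}$.

\subsection{Features and Probes}\label{app:features}

\begin{lemma}\label{lem:features}
\begin{itemize}\itemsep0pt
\item[(i)] At most $2C$ of the coordinates $1,\dots,J$ of $w_{ki}$ are nonzero, and $\|w_{ki}\|\le4\Lambda$.
\item[(ii)] For all $k$ and $S\in\cS$, we have $|g(k,S)-\ip{\theta_k}{\psi(S)}|\le\delta+2\Lambda^{-3}$.
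\item[(iii)] For all $z\in[0,1]^J$, we have $P_z\in\cS$.
\item[(iv)] For $i\ne k$ and $a\le p$, we have $F_{ki}(Y_r)=w_{ki}(0)$ and $\frac2\nu\big(F_{ki}(Y_a)-F_{ki}(Y_{p+1})\big)=\sum_{j=1}^JZ_{aj}w_{ki}(j)$.
\end{itemize}
\end{lemma}
\begin{proof}
If $\phi_j(\sigma)>0$ and $\phi_{j'}(\sigma)>0$, then a belief of $Q_j$ and a belief of $Q_{j'}$ are within $2\eta$ of each other, so $j=j'$. Thus at most one bump is positive at any belief.

(i) Each atom of $q_k$ or $q_i$ contributes to at most one coordinate. Also $\|\theta_k-\theta_i\|_1\le|G_{ki}(0)|+2\le4$ and $\lambda_{ki}\ge1/\Lambda$.

(ii) Let $\bar S=\sum_jS(\bar\sigma_j)\phi_j$, so that $\ip{\theta_k}{\psi(S)}=\ip{q_k}{\bar S}-c_k$. Both $S$ and $\bar S$ take values in $[0,1]$. For $a\in Q_j$ we have $\bar S(\sigma^a)=S(\bar\sigma_j)$ and $d(\sigma^a,\bar\sigma_j)\le2\eta m\le2\Lambda^{-3}$. By (R2), $|S-\bar S|\le2\Lambda^{-3}$ on the catalog. The other beliefs have mass at most $\delta$.

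(iii) Let $H=\sum_ad_a$, and let $j(a)$ be the index of the component containing $a$. Since at most one bump is positive, $\eta\sum_jz_j\phi_j=\max\{0,\max_az_{j(a)}(\eta-d_a)\}$. Therefore
\[
H+\eta\sum_jz_j\phi_j=\max\Big\{H,\ \max_a\Big[\sum_{a'\ne a}d_{a'}+(1-z_{j(a)})d_a+\eta z_{j(a)}\Big]\Big\}.
\]
Each $d_a(\sigma)=\max_{E\subset\Omega}(\sigma(E)-\sigma^a(E))$ is a finite maximum of linear forms on $\Delta(\Omega)$ with coefficients in $[-1,1]$. All weights on the right are nonnegative. So the right side is a finite maximum of linear forms with coefficients in $[-m,m+1]\subset[-2m,2m]$. Divide by $4m$, add $1/2$, and apply (R1).

(iv) We have $G_{ki}(0)=c_i-c_k$ and $Y_a-Y_{p+1}=\frac\nu2\sum_jZ_{aj}\phi_j$. Both identities follow from the definitions.
\end{proof}

The identities in (iv) are exact whatever the missing mass is. This is why $\delta$ enters the regret only through (ii), without being amplified.

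\subsection{Accuracy of the Measurements}

\begin{lemma}\label{lem:bisect}
For $Y\in\cS$, $\textsc{Bisect}(k,Y)$ makes $O(\log\Lambda)$ queries. Its output satisfies $(1-s)\tilde S_k+sY\in\cV_k$, $1-s\le-\hat F$, and
\[
\hat F\le F_k(Y)\le F_{ki}(Y)\le\hat F+\tau .
\]
\end{lemma}
\begin{proof}
If the first response is $k$, then $Y\in\cV_k$ and $\hat F=F_k(Y)=F_{kk}(Y)=0$. Suppose otherwise. For $j\ne k$,
\[
F_{kj}\big((1-s)\tilde S_k+sY\big)=1-s\big(1-F_{kj}(Y)\big).
\]
The response at $s^-$, together with $s^-\le1$, gives $s^-(1-F_k(Y))\le1$. The response at $s^+$ gives $s^+(1-F_{ki}(Y))\ge1$. By \eqref{eq:range}, $s^+\ge1/(1+2\Lambda)$, and so $s^-\ge1/(3\Lambda)$. Hence
\[
1-1/s^-\le F_k(Y)\le F_{ki}(Y)\le1-1/s^+,
\]
and the two ends differ by at most $9\Lambda^2\Lambda^{-55}\le\tau$. Finally, $1-s^-\le1/s^--1=-\hat F$.
\end{proof}

The next fact combines the restricted isometry property of $Z/\sqrt p$ \citep{baraniuk2008} with the stable recovery theorem of \citet{candes2006}.

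\begin{fact}[Sparse recovery]\label{fact:cs}
There are absolute constants $c_0,c_1$ such that the following holds. Let $\Lambda\ge\max\{2,C,J\}$ and $p=\lceil c_0C\ln\Lambda\rceil$, and let $Z$ be uniform in $\{\pm1\}^{p\times J}$. With probability at least $1-1/\Lambda$, for all $\zeta>0$, all $x\in\RR^J$ with at most $2C$ nonzero entries, and all $\beta$ with $\|Zx-\beta\|\le\sqrt p\,\zeta$, every minimizer $\hat x$ of $\|x'\|_1$ subject to $\|Zx'-\beta\|\le\sqrt p\,\zeta$ satisfies $\|\hat x-x\|\le c_1\zeta$.
\end{fact}

\begin{lemma}\label{lem:measure}
There is an event $\cE$ of probability at least $1-2/\Lambda$ on which every measurement $\hat w$ of a pair $(k,i)$ satisfies $\|\hat w-w_{ki}\|\le\Lambda^{-7}$.
\end{lemma}
\begin{proof}
Consider one iteration of Algorithm~\ref{alg:implement}, and condition on the history before $y$ is drawn. Since $\sum_ay_a\le rN\rho\le\Lambda^{-16}$, the rules $S_y$ and $S_{y\pm\rho e_a}$ lie in $\cS$. By \eqref{eq:range}, for every $j$,
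\begin{equation}\label{eq:close}
\|S_y-S\|_\infty\le\Lambda^{-16},\qquad|F_{kj}(S_y)-F_{kj}(S)|\le2\Lambda^{-15}\le\xi .
\end{equation}
The function $f_j(y)=F_{kj}(S_y)$ is affine. Its $a$th slope is $F_{kj}(Y_a)-F_{kj}(S)\in[-2\Lambda,2\Lambda]$. Hence $f(y)=F_k(S_y)=\min_jf_j(y)$ is concave and $2\Lambda$-Lipschitz in each coordinate. Let
\[
D_a^+=\frac{f(y+\rho e_a)-f(y)}\rho,\qquad D_a^-=\frac{f(y)-f(y-\rho e_a)}\rho .
\]
Concavity gives $D_a^-\ge D_a^+$. With the other coordinates fixed, the sum of $D_a^--D_a^+$ over the $N$ values of $y_a$ telescopes to at most $4\Lambda$. By Markov's inequality,
\[
\PP\big(D_a^--D_a^+>\xi\text{ for some }a\big)\le\frac{4\Lambda r}{N\xi}\le\Lambda^{-2}.
\]
Let $\cE$ be the event that this never happens during the run and that $Z$ has the property in Fact~\ref{fact:cs}. There are at most $T\le\Lambda$ iterations, so $\PP(\cE)\ge1-2/\Lambda$.

Work on $\cE$, and let $i\ne k$ be the action returned at $S_y$. Lemma~\ref{lem:bisect} gives $f_i(y)\le f(y)+\tau$, while $f_i\ge f$ at $y\pm\rho e_a$. As $\tau/\rho=\xi$, the $a$th slope of $f_i$ satisfies
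\[
D_a^+-\xi\le F_{ki}(Y_a)-F_{ki}(S)\le D_a^-+\xi\le D_a^++2\xi .
\]
By Lemma~\ref{lem:bisect}, the difference quotient in \eqref{eq:measure} is within $\xi$ of $D_a^+$. By the same lemma and \eqref{eq:close}, $|\hat F(S_y)-F_{ki}(S)|\le2\xi$. Hence $|\hat F_a-F_{ki}(Y_a)|\le5\xi$ for all $a\le r$. Lemma~\ref{lem:features}(iv) now gives $|\hat F_r-w_{ki}(0)|\le5\xi$ and
\[
\Big|\beta_a-\sum_{j=1}^JZ_{aj}w_{ki}(j)\Big|\le\frac{20\xi}\nu\le20\Lambda^{-8}\qquad(a\le p).
\]
By Lemma~\ref{lem:features}(i) and Fact~\ref{fact:cs}, $\|\hat w-w_{ki}\|\le5\xi+20c_1\Lambda^{-8}\le\Lambda^{-7}$.
\end{proof}

\subsection{Inference of Boundaries}

\begin{lemma}\label{lem:infer}
On $\cE$ the following hold.
\begin{itemize}\itemsep0pt
\item[(i)] At most $K+16K\log_2\Lambda$ measurements are recorded in the whole run.
\item[(ii)] Let $\delta'=2\delta+\Lambda^{-2}$ and suppose $\delta'<\varepsilon$. Whenever $(k,i)$ is resolved, there is $\chi>0$ such that $|G_{ki}(S)-\chi\ip{v_{ki}}{\psi(S)}|\le\delta'$ for all $S\in\cS$.
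\end{itemize}
\end{lemma}
\begin{proof}
(i) At most $K-1$ measurements insert an edge. Every other one concerns an unresolved pair within one tree. For such a pair \eqref{eq:resolved} fails for every unit vector, so $R=\Pi W_{ki}A^{-1/2}$ has norm greater than $\gamma$. This is also true if $\hat w=0$, in which case $\Pi=I$. The update \eqref{eq:update} thus multiplies $\det A$ by $\det(I+\gamma^{-2}R^\top R)>2$.

Each stored vector has norm at most $5\Lambda$ by Lemmas~\ref{lem:features}(i) and~\ref{lem:measure}. So the squared Frobenius norm of $W_{ki}$ is at most $25K\Lambda^2\le\Lambda^4$. There are at most $T$ updates, which gives $\operatorname{tr}A\le K+T\gamma^{-2}\Lambda^4\le\Lambda^{16}$ and $\det A\le\Lambda^{16K}$. As $\det A$ starts at $1$, there are at most $16K\log_2\Lambda$ updates.

(ii) Define $\lambda\in\RR^{K-1}$ by $\lambda_e=\lambda_{k_ei_e}$ for each edge inserted during the run, and $\lambda_e=0$ for unused indices. Then $\|\lambda_e\hat w_e-(\theta_{k_e}-\theta_{i_e})\|\le2\Lambda^{-7}$ for each edge. Summing along a path gives
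\begin{equation}\label{eq:path}
\|W_{ki}\lambda-(\theta_k-\theta_i)\|\le2(K-1)\Lambda^{-7}
\end{equation}
whenever $k$ and $i$ are in the same tree. In an update we have $\Pi\hat w=0$, so
\[
\|\Pi W_{ki}\lambda\|\le\|W_{ki}\lambda-\lambda_{ki}\hat w\|\le2K\Lambda^{-7}\le\gamma .
\]
Each update therefore raises $\lambda^\top A\lambda$ by at most $1$, and $\lambda^\top A\lambda\le4K+T\le5\Lambda$ at all times.

Now let $(k,i)$ be resolved. Write $v=v_{ki}$ and $\chi=\ip{v}{\theta_k-\theta_i}$. By \eqref{eq:resolved} and \eqref{eq:path},
\[
\|\theta_k-\theta_i-\chi v\|=\|(I-vv^\top)(\theta_k-\theta_i)\|\le\gamma\|A^{1/2}\lambda\|+\gamma\le\gamma(\sqrt{5\Lambda}+1)\le\Lambda^{-4}.
\]
Together with Lemma~\ref{lem:features}(ii) and $\|\psi(S)\|\le\Lambda$, this gives
\[
|G_{ki}(S)-\chi\ip{v}{\psi(S)}|\le2\delta+4\Lambda^{-3}+\Lambda^{-3}\le\delta'.
\]
At $S=\tilde S_k$ we obtain $\chi\ip{v}{\psi(\tilde S_k)}>\varepsilon-\delta'>0$. The choice of the sign of $v$ then forces $\chi>0$.
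\end{proof}

\subsection{Proof of Lemma~\ref{lem:implement}}\label{app:implement}
\begin{proof}
By Lemma~\ref{lem:bisect}, $S^{\rm out}$ is a mixture of a rule in $\cV_k$ and the rule $\tilde S_k$, with positive weight on the latter. So $k$ is its unique best response. For the rest, work on the event $\cE$ of Lemma~\ref{lem:measure}.

(i) Let $\alpha_0=\delta'/\varepsilon\le2\delta/\varepsilon+1/\Lambda$. If $\alpha_0\ge1$, then $\alpha\ge1$ and the claim is trivial. Assume $\alpha_0<1$, and consider the last iteration of the call, in which $S$ solves \eqref{eq:LP}.

For $S'\in\cV_k$, the rule $S''=(1-\alpha_0)S'+\alpha_0\tilde S_k$ satisfies $G_{kj}(S'')\ge\alpha_0\varepsilon=\delta'$ for all $j\ne k$. By Lemma~\ref{lem:infer}(ii) it is feasible in \eqref{eq:LP}. Hence
\[
\ip{\hat q}{S}\le\ip{\hat q}{S''}\le\ip{\hat q}{S'}+\alpha_0 .
\]
Let $(s,i,\hat F)$ be the last output of \textsc{Bisect}. Either $i=k$, or $(k,i)$ is resolved and Lemma~\ref{lem:infer}(ii) gives $G_{ki}(S)\ge-\delta'$. In both cases $F_{ki}(S)\ge-\alpha_0$. Lemma~\ref{lem:bisect} and \eqref{eq:close} give $1-s\le-\hat F\le\alpha_0+2\xi$. Therefore
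\[
\|S^{\rm out}-S\|_\infty\le\Lambda^{-1}+(1-s)+\Lambda^{-16}\le\alpha_0+2/\Lambda ,
\]
and $\ip{\hat q}{S^{\rm out}}\le\ip{\hat q}{S'}+2\alpha_0+2/\Lambda\le\ip{\hat q}{S'}+\alpha$.

(ii) Epoch lengths double, so \textsc{Implement} is called $O(K\log T)$ times. Each call has at most one iteration that returns, and that iteration makes $O(\log\Lambda)$ queries. Every other iteration makes $O(r\log\Lambda)=O(C\log^2\Lambda)$ queries. It also records a measurement, unless the horizon ends during it. By Lemma~\ref{lem:infer}(i) there are $O(K\log\Lambda)$ such iterations.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a random instance and bound the average regret of an arbitrary policy from below. Number the actions $0,\dots,K-1$. In this appendix, set
\[
D=(K-1)(C-2),\quad\kappa=4\varepsilon\le\tfrac14,\quad\delta=\min\big\{\kappa,\sqrt{\kappa D/T}\big\},\quad L=\big\lceil32\,(T\ln K+\ln(4D))\big\rceil .
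\]

\paragraph{The Instances.}
Let $\Gamma=[L]\times[2D]$ and $\Omega=\{\omega^0,\dots,\omega^{K-1}\}\cup\Gamma$. Then $|\Omega|=K+2DL=O(KCT\log(KC))$. Whatever she decides, the principal's utility is $-1$ at $\omega^1,\dots,\omega^{K-1}$ and $+1$ at all other states. Let $\pi_i$ be the point mass at $\omega^i$, and let $\mu$ be uniform on $\Gamma$.

For $i\in[K-1]$ and $j\in[C-2]$, draw independent uniformly random functions $f_{ij}:[L]\to[2D]$. The \emph{rare belief} $\mu_{ij}$ is uniform on the graph $\{(l,f_{ij}(l)):l\in[L]\}$. The actions are as follows.
\begin{itemize}\itemsep0pt
\item Action $0$ costs $(1+\kappa)/2$. It yields the beliefs $\pi_0$ and $\mu$ with probability $1/2$ each.
\item Action $i\ge1$ costs nothing. It yields $\pi_i$ with probability $1/2+\kappa$, yields $\mu$ with probability $1/2-\kappa-\delta\ge0$, and yields each $\mu_{ij}$ with probability $\delta/(C-2)$.
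\end{itemize}
The observation is the position of the belief in this list, and the state is drawn from that belief. So $C$ observations suffice, and the listed beliefs are the posteriors.

A payment that ignores the report is a proper rule. Let $\tilde S_0$ pay $1$ on $\{\omega^0\}\cup\Gamma$ and $0$ elsewhere. It gives the agent $(1-\kappa)/2$ for action $0$ and $1/2-\kappa$ for any other action, a margin of $2\varepsilon$. For $i\ge1$, let $\tilde S_i$ pay $1$ on $\omega^i$ and $0$ elsewhere. Its margin is at least $1/2$. Thus Assumption~\ref{asp:oracle} holds, and neither the oracle nor the costs depend on the $f_{ij}$.

\paragraph{The Optimal Profit.}
Let $a^*=\kappa/(2\kappa+2\delta)\le1/2$. Let $\Gamma'$ be the set of points of $\Gamma$ that lie on none of the $D$ graphs, so that $\mu(\Gamma')\ge1/2$. Consider the rule that pays $1$ on $\omega^0$, pays $a^*/\mu(\Gamma')\le1$ on $\Gamma'$, and pays nothing elsewhere. Action $0$ gives the agent $(a^*-\kappa)/2$. Every other action gives him $(1/2-\kappa-\delta)a^*$, which is the same number. So the rule lies in $\cV_0$, and
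\begin{equation}\label{eq:opt}
h^*\ge(1-a^*)/2\ge1/4 .
\end{equation}
For $i\ge1$ we have $\ip{q_i}{u}=-2\kappa<0$. Every round with $k_t\ne0$ therefore has regret at least $1/4$.

\medskip
Say that $(i,j)$ is \emph{unseen at time $t$} if no earlier round had action $i$ together with the observation for $\mu_{ij}$. The next lemma shows that the agent's choices do not allow the principal to lower the payment at an unseen belief by much.

\begin{lemma}\label{lem:unseen}
With probability at least $3/4$, we have $S_t(\mu_{ij})\ge S_t(\mu)-1/8$ for every $t\le T$ and every $(i,j)$ unseen at time $t$.
\end{lemma}
\begin{proof}
For each round, draw in advance the observation that each action would produce, and a uniform point $(l_t,l_t')\in\Gamma$. The state is $(l_t,l_t')$ if the belief is $\mu$, and is $(l_t,f_{i'j'}(l_t))$ if the belief is $\mu_{i'j'}$. Fix $(i,j)$. Condition on these variables, on the policy's random seed, and on all functions other than $f_{ij}$. Then $f_{ij}$ is still uniform.

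As long as $(i,j)$ is unseen, the principal's history is determined by the sequence of past actions. So the payment vector $x=S_t(\mu,\cdot)\in[0,1]^\Omega$ belongs to a list of at most $\sum_{t\le T}K^{t-1}\le K^T$ vectors, and this list does not depend on $f_{ij}$. For a fixed $x$, the number $\ip{\mu_{ij}}{x}=\frac1L\sum_lx(l,f_{ij}(l))$ is an average of $L$ independent variables in $[0,1]$, and its mean is $\ip{\mu}{x}$. By Hoeffding's inequality, it is below $\ip{\mu}{x}-1/8$ with probability at most $e^{-L/32}$.

A union bound over the lists and the $D$ pairs gives a failure probability of at most $DK^Te^{-L/32}\le1/4$. Outside this failure event, properness gives
\[
S_t(\mu_{ij})\ge\ip{\mu_{ij}}{S_t(\mu,\cdot)}\ge S_t(\mu)-1/8 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:loss}
Suppose that the event of Lemma~\ref{lem:unseen} holds and that rare beliefs are drawn in at most $D/2$ rounds. Then every round has regret at least $\delta/(48\kappa)$.
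\end{lemma}
\begin{proof}
Since $\delta\le\kappa$, it suffices to treat a round with $k_t=0$. Put $a=S_t(\mu)$ and $a_0=S_t(\pi_0)\le1$. For some $i\ge1$, at least half of the pairs $(i,j)$ are unseen. Each of them has $S_t(\mu_{ij})\ge(a-1/8)_+$, and all payments are nonnegative. The inequality $g(0,S_t)\ge g(i,S_t)$ therefore implies
\[
\frac{a_0+a-1-\kappa}2\ge\Big(\frac12-\kappa-\delta\Big)a+\frac\delta2\Big(a-\frac18\Big),
\]
that is, $(2\kappa+\delta)a\ge\kappa-\delta/8+(1-a_0)$. As $2\kappa+\delta\le1$, we get $a+a_0-1\ge(\kappa-\delta/8)/(2\kappa+\delta)$.

The profit in this round is $1-(a+a_0)/2$. Write $z=\delta/\kappa\in(0,1]$. By \eqref{eq:opt}, the regret is at least
\[
\frac{a+a_0-1-a^*}2\ge\frac12\Big(\frac{1-z/8}{2+z}-\frac1{2+2z}\Big)=\frac{z(3-z)}{8(2+z)(2+2z)}\ge\frac z{48}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T_1$ be the number of rounds with $k_t\ne0$. Expectations include the draw of the instance. If $\EE T_1\ge D/(8\delta)$, the average regret is at least $D/(32\delta)\ge\frac1{32}\sqrt{DT/\kappa}$.

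Otherwise the expected number of rounds with a rare belief is $\delta\,\EE T_1<D/8$. By Markov's inequality, this number exceeds $D/2$ with probability at most $1/4$. Lemma~\ref{lem:loss} then applies with probability at least $1/2$. The regret of a round is never negative, so the average regret is at least
\[
\frac{T\delta}{96\kappa}=\frac1{96}\min\big\{T,\sqrt{DT/\kappa}\big\}.
\]
In both cases some instance has regret at least this last quantity. Finally, $D/\kappa\ge KC/(24\varepsilon)$ and $96\sqrt{24}<480$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hidden}}\label{app:hidden}
\begin{proof}
Take $\Lambda$ and the first value of $n$ from Theorem~\ref{thm:upper}. As in its proof, we may assume \eqref{eq:Lambda}. In discovery and in epochs the algorithm does not look at the action, so only the queries need to be changed.

The oracle rules serve as test functions that tell the actions apart. Let $\Phi(\sigma)=(\tilde S_1(\sigma),\dots,\tilde S_K(\sigma))$ and $\Phi_k=\EE_{\sigma\sim q_k}\Phi(\sigma)$. For $i\ne k$,
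\[
\ip{q_k-q_i}{\tilde S_k}-\ip{q_k-q_i}{\tilde S_i}=\lambda_{ki}+\lambda_{ik}>2\varepsilon ,
\]
so $\|\Phi_k-\Phi_i\|_\infty>\varepsilon$.

Let $\ell=\lceil32\varepsilon^{-2}\ln(2\Lambda^3)\rceil$. A \emph{block} plays one rule for $\ell$ rounds and averages $\Phi$ over the reports. The variant begins with one block of each $\tilde S_k$, which gives an average $\hat\Phi_k$. It then runs Probe-UCB with every query replaced by a block. It takes as the response the action $k$ whose $\hat\Phi_k$ is nearest to the block average in $\|\cdot\|_\infty$.

Within a block the agent always takes the same action, say $k$. Given the past, the reports are therefore i.i.d.\ from $q_k$. By Hoeffding's inequality, the block average is within $\varepsilon/8$ of $\Phi_k$ except with probability $2Ke^{-\ell\varepsilon^2/32}\le\Lambda^{-2}$. There are at most $T$ blocks, so all completed blocks are this accurate with probability at least $1-1/\Lambda$. In that case each average is within $\varepsilon/4$ of the correct $\hat\Phi_k$ and farther than $3\varepsilon/4$ from all the others. Every response is then identified correctly.

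Thus, except with probability $1/\Lambda$, the variant coincides with the algorithm that plays the same blocks and is told the true actions. The exceptional event adds at most $BT/\Lambda\le B$ to the regret, and the first $K$ blocks add at most $BK\ell$. Proposition~\ref{prop:master} with $\ell=O(\varepsilon^{-2}\log T)$ and $\EE\delta\le2(C+\ln K)/n$ bounds the rest.
\end{proof}

\end{document}
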